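# The Day-Ahead Price Law Sets the Regret of Buying and Selling Demand Response under Arbitrary Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator buys demand reductions at a posted price and sells them forward in a two-settlement market, while learning an affine demand curve. Khezeli and Bitar showed that regret $O(\sqrt T\log T)$ is attainable when the demand shocks are IID with a bi-Lipschitz distribution function. We determine how small the regret can be when the shocks are an *arbitrary* sequence in a known bounded interval, and the benchmark is the best stationary rule in hindsight. We assume that the day-ahead prices are IID with a known law, independent of the shocks, and bounded away from the mean imbalance prices. For every such law and every horizon, we find the minimax regret up to constant factors. It has order $\log T$ if and only if the price law has a bounded density. It has order $\sqrt T$ if and only if the law has an atom. Every exponent in between occurs. These three statements also hold when the shocks are restricted to be IID.

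Our policy corrects the forward contract so that the loss from a misestimated slope is quadratic in the error, although the imbalance cost has a kink. The policies of Khezeli and Bitar lack this correction. On an instance with two-valued shocks they incur regret $\Omega(\sqrt T)$, where $O(\log T)$ is attainable.

## 1. Introduction

A demand response (DR) aggregator trades on two sides. It pays its customers to reduce consumption, and it sells the reduction in the day-ahead (DA) market before knowing its size. Imbalances are settled in the real-time (RT) market. Khezeli and Bitar [1] posed this as an online learning problem. They combined least squares estimation, empirical quantiles of the residuals, and random price perturbations to obtain regret $O(\sqrt T\log T)$ over $T$ days.

Their analysis needs demand shocks that are independent and identically distributed (IID), with a density bounded above and below. Weather, holidays and the switching of a few large loads can all violate this requirement. We ask what can be achieved without it.

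The answer depends on the DA price, which has two roles in the model. It moves the optimal DR price, and so helps to reveal the slope of the demand curve. It also selects the quantile of the shock that should be sold forward. The first role depends on the variance of the DA price. The second depends on how concentrated its law is at small scales.

*Contribution:* We allow any shock sequence in a known interval and compete with the best stationary rule in hindsight. The DA prices are IID with a known law, independent of the shocks, and bounded away from the mean RT prices. In this setting we prove the following.

1. The minimax regret has order $B_T+V_T$, uniformly in the price law and the horizon (Theorem 1). The cost of buying, $B_T$, is an explicit function of the price variance. The cost of selling, $V_T$, is given by an explicit recursion.
2. Closed-form upper and lower bounds agree within a factor $O(\log\log T)$, and the lower bound needs only IID shocks (Theorem 2). They show that the regret has order $\log T$ exactly for price laws with a bounded density, and order $\sqrt T$ exactly for laws with an atom (Corollary 1).
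3. The policies of [1] can incur regret $\Omega(\sqrt T)$ where $O(\log T)$ is attainable (Proposition 1).

We also relax the assumption on prices in two ways. Logarithmic regret against stationary rules with nondecreasing margins persists for dependent prices whose conditional laws are known and have uniformly bounded densities (Theorem 3). For an arbitrary price path and IID shocks in a known interval, the regret is $O(\sqrt T)$ (Proposition 2).

The main obstacle is the unknown slope. Its regression estimate has error of order $t^{-1/2}$ at best. If the shocks have atoms, a plug-in contract loses money in proportion to this error, which adds up to $\sqrt T$. Lemma 5 replaces that loss by the *square* of the error, for every shock sequence.

*Related Work:* The closest work is [1], with its companion [2] on a risk-sensitive utility. For pricing alone, $\sqrt T$ lower bounds based on an uninformative price are due to Broder and Rusmevichientong [3] and Keskin and Zeevi [4]. Our lower bound for buying adapts their argument. Exogenous variation is known to substitute for price experiments [5], and random price perturbations are used as instruments in [6]. Chen, Chao and Ahn [7] obtain square-root regret for joint pricing and ordering with IID noise. For a newsvendor with a fixed critical fractile, Chen and Ma [8] derive a spectrum of rates from the regularity of *demand*. Our spectrum comes from the law of the fractile, and demand has no regularity.

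If the slope were known, selling would reduce to binary prediction with a proper loss whose weight measure, in the sense of Schervish [9], is the price law. We do not claim the methods for that subproblem as new. Our equalizing rule follows Cover's backward induction [14]. Logarithmic regret for the continuous ranked probability score appears in [10]. Forecasters that serve many proper losses at once are studied in [11, 12, 13]. Our perturbed rule is a variant of the binary forecaster of Frongillo et al. [12], and [13] comes within a logarithmic factor of the minimax regret of each binary proper loss. Those works observe the outcomes. Here the shocks are hidden by the unknown slope, and a price must be chosen as well. Our correction uses the multiplicative update of [15, 16] and is related in spirit to chaining [17].

*Organization:* Section 2 states the model. Section 3 develops the estimators and the contract correction. Section 4 gives the policy and the regret bounds, and Section 5 evaluates them for several price laws. Proofs are in the appendices.

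## 2. Model

### 2.1. Two-Settlement Market Model

On day $t$, the aggregator observes the DA price $\pi_t$ and sells a forward contract $Q_t$. It later sells any surplus at an RT price with mean $\mu^+$, and buys any shortfall at an RT price with mean $\mu^->\mu^+$. As in [1], these means are known, and the RT prices are independent of everything else. Define
$$\lambda:=\mu^--\mu^+,\qquad \alpha_t:=(\pi_t-\mu^+)/\lambda .$$

**Assumption 1.** The DA prices are positive. The fractiles $\alpha_t$ are IID with a known law $\nu$ supported on $[\alpha_0,1-\alpha_0]$, where $\alpha_0>0$.

We write $\bar\alpha$ and $\sigma^2$ for the mean and variance of $\nu$. A constant price, as in the case study of [1], is allowed.

### 2.2. Demand Response Model

The aggregator posts a price $p_t$ and observes the demand reduction
$$D_t=ap_t+x_t .$$
The slope $a$ is unknown and lies in a known interval $A=[\underline a,\overline a]$, with $0<\underline a<\overline a$. The shock $x_t$ is not observed. It equals $b+\varepsilon_t$ in the notation of [1].

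**Assumption 2.** The shocks form an arbitrary sequence in a known interval $[x_{\min},x_{\max}]$, with $x_{\max}>0$ and width $w>0$. The sequence is independent of the DA prices and of the aggregator's randomization.

Unlike [1], we assume that the range of the shocks is known. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu^\pm,\underline a,\overline a,x_{\min},x_{\max},\alpha_0$, and not on $\nu$ or $T$.

### 2.3. Aggregator Profit

With $D=ap+x$, the daily profit averaged over the RT prices is
$$r(\pi,Q,p;x)=\pi Q+\mu^+[D-Q]^+-\mu^-[Q-D]^+-pD .$$
As in the oracle problem of [1], $(Q,p)$ ranges over $\mathbb R^2$. A *stationary rule* with markdown $m$ and margin function $Y(\cdot)$ sets
$$p=(\pi-m)/2,\qquad Q=ap+Y(\alpha).$$
Let $\ell_\alpha(z):=\alpha[z]^++(1-\alpha)[-z]^+$.

**Lemma 1 (Oracle Rule).** *The profit satisfies*
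$$r(\pi,Q,p;x)=\frac a4\Big(\pi+\frac xa\Big)^2-\frac a4\Big(\pi-2p-\frac xa\Big)^2-\lambda\,\ell_\alpha\big(x-(Q-ap)\big).\tag{1}$$
*For every $\pi$, the sum $\sum_{t\le T}r(\pi,Q,p;x_t)$ is maximized by the stationary rule with $m=\bar x/a$ and with $Y$ the empirical quantile function of $x_1,\dots,x_T$. Here $\bar x$ is the average shock.*

This is the oracle of [1] applied to the empirical distribution of the shocks. It is the best of all maps from the DA price to a contract and a DR price.

### 2.4. Policy Design and Regret

A policy $\gamma$ chooses $(Q_t,p_t)$ from $\pi_t$, past observations, and private randomization. Its regret $\Delta^\gamma(T)$ is the expected $T$-day profit of the oracle rule minus its own. The *minimax regret* is
$$\Delta_\nu(T):=\inf_\gamma\ \sup_{a,\,x_1,\dots,x_T}\Delta^\gamma(T).$$

For IID shocks with mean $b$, the oracle of [1] uses $m=b/a$ and the true quantile function. We call the regret against that oracle the *IID regret*. Let $\Delta_\nu^{\rm iid}(T)$ be its minimax value over $a\in A$ and all shock laws on $[x_{\min},x_{\max}]$. By Lemma 1, $\Delta^{\rm iid}_\nu(T)\le\Delta_\nu(T)$.

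The contract can be analyzed one unit of energy at a time. Let $\Psi(u):=\int[\alpha-u]^+\nu(d\alpha)$. For binary outcomes $\chi_t$ and binary decisions $s_t$, put $N_t:=\sum_{k\le t}\chi_k$ and
$$\mathcal L(s,\chi):=\sum_{t=1}^T s_t(\chi_t-\alpha_t)+T\,\Psi(N_T/T).$$

**Lemma 2.** *Let $Y_t:=Q_t-ap_t$, $s_t(y):=\mathbb 1\{y<Y_t\}$ and $\chi_t(y):=\mathbb 1\{x_t\le y\}$. Every policy satisfies*
$$\Delta^\gamma(T)\ge\frac a4\,\mathbb E\sum_{t=1}^T\Big[\Big(\pi_t-2p_t-\frac{x_t}a\Big)^2-\Big(\frac{\bar x-x_t}a\Big)^2\Big]+\lambda\int_{x_{\min}}^{x_{\max}}\mathbb E\,\mathcal L\big(s(y),\chi(y)\big)\,dy .\tag{2}$$
*The two terms correspond to the last two terms of (1). Equality holds if every $Y_t$ lies in $[x_{\min},x_{\max}]$.*

## 3. Demand Model Learning

### 3.1. Slope Estimation

Let $\xi_t$ be independent fair signs. Our prices have the form
$$p_t=\tfrac12\big(\pi_t-m_t+\lambda\delta_t\xi_t\big),\qquad \delta_t^2:=\frac1{\sqrt t+t\sigma^2}.\tag{3}$$
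The markdown $m_t$ depends only on the past, and $|m_t|\le\overline m:=\max\{|x_{\min}|,|x_{\max}|\}/\underline a$. Hence $|p_t|\le\overline p$ and $|D_t|\le\overline D$ for known constants $\overline p$ and $\overline D$.

The variable $z_t:=\alpha_t-\bar\alpha+\delta_t\xi_t$ has mean zero and variance $\tau_t^2:=\sigma^2+\delta_t^2$. We use it as an instrument. Writing $\Pi$ for projection onto an interval, set $\hat a_0:=\underline a$ and
$$\hat a_t:=\Pi_A\left(\frac{2\sum_{k\le t}z_kD_k}{\lambda\sum_{k\le t}\tau_k^2}\right).\tag{4}$$
Define the *cost of buying* as
$$B_T:=\sigma^{-2}\log\big(1+\sigma^2\sqrt T\big),$$
with $B_T:=\sqrt T$ when $\sigma=0$.

**Lemma 3.** *For all $t\ge1$, we have $\mathbb E(\hat a_{t-1}-a)^2\le C\delta_t^2$ and $1/t\le\frac54\delta_t^2$. Moreover, $\sum_{t\le T}\delta_t^2\le2B_T\le 2\sqrt T$.*

### 3.2. Quantile Estimation

Suppose for the moment that past shocks are visible. A *quantile rule* is a sequence of maps $s_t:\{0,1\}^{t-1}\to\{0,1\}$, each nonincreasing in every argument. The maps may depend on DA price information and fresh randomness, but not on demand data. The rule outputs the margin
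$$\mathcal Y_t(x_1,\dots,x_{t-1}):=x_{\min}+\int_{x_{\min}}^{x_{\max}}s_t\big(\chi_1(y),\dots,\chi_{t-1}(y)\big)\,dy .$$
We use two such rules. Each selects an order statistic of the past shocks, or an endpoint of the range.

*The equalizing rule.* For $v,d\in[0,1]$, let
$$q(v):=\inf\{u\ge\alpha_0:\nu((u,1])\le v\},\qquad \Lambda(d):=\int_0^dq(v)\,dv .$$
Start from $W_T(j):=T\Psi(j/T)$ for $0\le j\le T$. For $t=T,\dots,1$ and $0\le j<t$, define
$$d_t(j):=W_t(j)-W_t(j+1),\qquad W_{t-1}(j):=W_t(j)-\Lambda\big(d_t(j)\big).\tag{5}$$
The *cost of selling* is $V_T:=W_0(0)$.

Draw $v_t$ uniformly from $[\nu((\alpha_t,1]),\nu([\alpha_t,1])]$. Then $v_t$ is uniform on $[0,1]$, and $\alpha_t=q(v_t)$ almost surely. The rule is $s_t=\mathbb 1\{v_t<d_t(N_{t-1})\}$.

*The perturbed rule.* Draw $U_t$ uniformly from $[-1,1]$, and set
$$s_t=\mathbb 1\{N_{t-1}<\alpha_t(t-1)+\sqrt t\,U_t\}.$$
Its performance depends on the concentration function $M(h):=\sup_u\nu([u,u+h])$. Define
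$$S_T^+:=\sum_{t=1}^T\frac{M(t^{-1/2})}{\sqrt t},\qquad S_T^-:=\max_{1\le n\le T}\sqrt n\,M(n^{-1/2})\log\frac{eT}n .$$

**Lemma 4.**

1. *For every quantile rule, $\mathcal Y_t$ is 1-Lipschitz in the maximum norm. The integrand that defines it equals $\mathbb 1\{y<\mathcal Y_t\}$ for almost every $y$.*
2. *Each $d_t$ is nonincreasing, with values in $[0,1]$. The equalizing rule has $\mathbb E\mathcal L=V_T$ on every binary sequence.*
3. *The perturbed rule has $\mathbb E\mathcal L\le4S_T^+$ on every binary sequence.*

### 3.3. Correcting for the Slope Error

Each candidate slope $\theta\in A$ gives residuals $\hat x_k(\theta):=\Pi_{[x_{\min},x_{\max}]}(D_k-\theta p_k)$, and hence a contract
$$\phi_t(\theta):=\theta p_t+\mathcal Y_t\big(\hat x_1(\theta),\dots,\hat x_{t-1}(\theta)\big).\tag{6}$$
This function is piecewise affine and $K$-Lipschitz, with $K:=2\overline p$. We would like to offer $\phi_t(a)$. The plug-in choice $\phi_t(\hat a)$ may lose order $n|\hat a-a|$ over $n$ days.

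To do better, fix a pilot estimate $\hat a\in A$ and a block of at most $n$ days. Let $\psi_t(\theta):=\operatorname{sgn}(\theta-\hat a)\,\phi_t'(\theta)$. The gap $\phi_t(a)-\phi_t(\hat a)$ is the integral of $\psi_t$ over the interval between $\hat a$ and $a$. We learn the indicator of that interval, separately at each point $\theta$.

Start the block with the weights $\omega(\theta)=\exp(-\sqrt n\,|\theta-\hat a|)$. On each day, offer
$$Q_t=\phi_t(\hat a)+\int_A\omega(\theta)\psi_t(\theta)\,d\theta .\tag{7}$$
After observing $D_t$, put $g_t:=\mathbb 1\{Q_t>D_t\}-\alpha_t$ and update
$$\omega(\theta)\leftarrow\omega(\theta)\Big(1-\frac{g_t\psi_t(\theta)}{2K\sqrt n}\Big).\tag{8}$$

**Lemma 5 (Quadratic Cost of the Slope Error).** *For any $K$-Lipschitz functions $\phi_t$, any $\alpha_t\in[0,1]$, any $D_t\in\mathbb R$, and every $a\in A$,*
$$\sum_{t\in\text{block}}\Big[\ell_{\alpha_t}(D_t-Q_t)-\ell_{\alpha_t}\big(D_t-\phi_t(a)\big)\Big]\le K\big(4+n(a-\hat a)^2\big).$$

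The bound holds on every sample path. A pilot error of order $n^{-1/2}$ therefore costs only a constant per block.

## 4. Learning to Buy and Sell with Minimax Regret

### 4.1. Myopic Policies

The myopic policy (MP) of [1] forms truncated least squares estimates $(\hat a,\hat b)$ and the empirical quantile function $\hat F^{-1}$ of the residuals. It then sets
$$p_t=\tfrac12(\pi_t-\hat b/\hat a),\qquad Q_t=\tfrac12(\hat a\pi_t+\hat b)+\hat F^{-1}(\alpha_t).$$
The randomly perturbed myopic policy (RPMP) departs from this price with probability at most $t^{-r}$. Both start from two distinct prices.

**Proposition 1.** *Let $\nu$ be uniform on $[1/8,3/8]$. Let $x_t=b+\varepsilon_t$, where the $\varepsilon_t$ are IID and equal to $\pm\varepsilon_0\ne0$ with equal probability. Suppose that $(a,b)$ lies in the parameter set of [1] and that $a<\overline a$. Then the MP, and the RPMP with any tuning that has $r>0$, incur IID regret $\Omega(\sqrt T)$.*

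Corollary 1 below shows that $O(\log T)$ is attainable for this price law.

### 4.2. Corrected Quantile Policy (CQP)

Fix a quantile rule. The CQP posts the price (3), with $m_1=0$ and
$$m_{t+1}=\Pi_{[-\overline m,\overline m]}\Big(m_t-\frac2t(m_t-\hat m_t)\Big),\qquad \hat m_t:=\frac{D_t}{\hat a_{t-1}}-p_t .\tag{9}$$
This is online gradient descent for a strongly convex loss [18]. For $n=1,2,4,\dots$, the contracts on days $n,\dots,2n-1$ are given by (6)–(8), with pilot $\hat a_{n-1}$.

The next lemma allows other estimators and perturbation sizes. It does not use Assumption 1 beyond $\alpha_t\in[0,1]$.

**Lemma 6 (Reduction to a Known Slope).** *Run the CQP with deterministic $\delta_t\in[0,1]$ and estimates $\hat a_t\in A$. Suppose that $\mathbb E(\hat a_{t-1}-a)^2\le\eta_t$, where $\eta_t$ is nonincreasing. Let $Y_t^\circ:=\mathcal Y_t(x_1,\dots,x_{t-1})$. Then the expected profit of any fixed stationary rule $(m,Y)$ exceeds that of the CQP by at most*
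$$\lambda\,\mathbb E\sum_{t=1}^T\Big[\ell_{\alpha_t}(x_t-Y_t^\circ)-\ell_{\alpha_t}\big(x_t-Y(\alpha_t)\big)\Big]+C\sum_{t=1}^T\Big(\frac1t+\delta_t^2+\eta_t\Big).$$

### 4.3. Bounds on Regret

**Theorem 1 (Minimax Regret).** *Under Assumptions 1 and 2, for every $\nu$ and every $T\ge1$,*
$$c\,(B_T+V_T)\le\Delta_\nu(T)\le\lambda wV_T+CB_T .$$
*The CQP with the equalizing rule attains the upper bound.*

**Theorem 2 (Closed-Form Bounds).** *Under the same assumptions,*
$$c\,(B_T+S_T^-)\le\Delta_\nu^{\rm iid}(T)\le\Delta_\nu(T)\le C\,(B_T+S_T^+),$$
*and $S_T^+\le(1+\log\log(eT))\,S_T^-$. The CQP with the perturbed rule attains the upper bound. That policy does not use $T$, and it uses only the mean and variance of $\nu$.*

Thus arbitrary shocks cost at most a factor $O(\log\log T)$ more than IID shocks. In the following cases they cost only a constant factor more.

**Corollary 1.** *Under Assumptions 1 and 2, fix $\nu$ and let $T\to\infty$. Each statement holds for both $\Delta_\nu$ and $\Delta_\nu^{\rm iid}$.*

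1. *The minimax regret is $\Theta(\log T)$ if $\nu$ has a bounded density. Otherwise its ratio to $\log T$ tends to infinity.*
2. *It is $\Theta(\sqrt T)$ if $\nu$ has an atom. Otherwise it is $o(\sqrt T)$.*
3. *It is $\Theta(T^{(1-\beta)/2})$ if $M(h)\asymp h^\beta$ as $h\to0$, for some $\beta\in(0,1)$.*

**Remark 1.** The shock laws in our lower bounds are not bi-Lipschitz. These bounds therefore make no claim about the smaller class of [1] with a fixed Lipschitz constant.

### 4.4. Beyond IID Day-Ahead Prices

DA prices are seasonal, and they respond to the same weather as demand. The logarithmic rate survives this when the aggregator has a correct probabilistic price forecast.

**Theorem 3 (Dependent Prices).** *Let $(\mathcal F_t)$ be a filtration to which $\alpha_t$ is adapted. Suppose that $x_t\in[x_{\min},x_{\max}]$ is $\mathcal F_{t-1}$-measurable. Suppose that the conditional law $\nu_t$ of $\alpha_t$ given $\mathcal F_{t-1}$ has a density on $[0,1]$ bounded by a known $\kappa$, and is revealed to the aggregator on day $t$. Then a version of the CQP earns an expected profit of at least that of every fixed stationary rule with nondecreasing $Y$, less $C\kappa^2\log(eT)$.*

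This class of rules contains the oracle of [1] for every shock distribution. We also record what the method gives for the deterministic price paths of [1].

**Proposition 2.** *Let $\pi_t\in(\mu^+,\mu^-)$ be any deterministic path. Let the shocks be IID with any law on the known interval $[x_{\min},x_{\max}]$. Then a version of the CQP has IID regret at most $C\sqrt T$.*

By Corollary 1, this order cannot be improved for constant positive paths.

## 5. Analytical Case Study

The table evaluates Theorem 2 for five price laws. Each entry gives the order of both $\Delta_\nu(T)$ and $\Delta_\nu^{\rm iid}(T)$ for $T\ge2$. The constants are uniform in $h$, $k$ and $\epsilon$.

| Law of the fractile | Minimax regret |
|---|---|
| Constant | $\sqrt T$ |
| Uniform on an interval of length $h$ | $h^{-2}\log(1+h^2\sqrt T)$ |
| Uniform on $k\ge2$ equally spaced points spanning a fixed interval | $\log T+\sqrt T/k$ |
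| Uniform on a fixed interval, plus an atom of mass $\epsilon\le1/2$ | $\log T+\epsilon\sqrt T$ |
| Density proportional to $(\alpha_1-\alpha)^{\beta-1}$ on a fixed interval ending at $\alpha_1$, with $0<\beta<1$ | $T^{(1-\beta)/2}$ |

In the second row, $S_T^+\le\sum_t2/(\sqrt t+th)\le4B_T$, so buying is the bottleneck. In the next two rows, $B_T\asymp\log T$, and $M(u)$ lies between the mass of the largest atom and that mass plus $O(u)$. The last row is part 3 of Corollary 1.

These examples separate the two roles of the DA price. A price that takes two distant values makes buying as cheap as it can be, yet selling still costs $\sqrt T$. Likewise, a price cap that binds on a fraction $\epsilon$ of days adds order $\epsilon\sqrt T$ to the regret.

## 6. Conclusion

When DA prices are IID with a known law and independent of demand, bounded shocks need no statistical model. The price law alone determines the order of the minimax regret, which ranges from $\log T$ to $\sqrt T$.

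Two questions remain. Theorem 1 is sharp up to constants, but our closed forms leave a factor $\log\log T$ for irregular price laws. We also do not know whether Theorem 3 holds without access to the conditional price laws.

## Appendix A. Notation

| Notation | Definition |
|---|---|
| $\alpha_t,\ \nu,\ \sigma^2,\ M$ | Fractile, and its law, variance and concentration function |
| $x_t,\ w$ | Shock, and the width of its range |
| $\lambda$ | Spread between the mean RT prices |
| $m_t,\ Y_t$ | Markdown, and contract margin $Q_t-ap_t$ |
| $\chi_t(y),\ N_t$ | Indicator of $x_t\le y$, and its running sum |
| $B_T,\ V_T$ | Costs of buying and of selling |
| $S_T^\pm$ | Closed-form counterparts of $V_T$ |

## Appendix B. Proof of Lemmas 1 and 2

Since $\pi-\mu^+=\lambda\alpha$ and $\mu^--\pi=\lambda(1-\alpha)$, we have $r=(\pi-p)D-\lambda\ell_\alpha(D-Q)$. Completing the square in $p$ gives (1). The variables $\pi-2p$ and $Q-ap$ can be optimized separately. Their optimizers are the mean of the $x_t/a$ and an empirical $\alpha$-quantile of the $x_t$. This proves Lemma 1.

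For $x,Y\in[x_{\min},x_{\max}]$, differentiation in $Y$ gives
$$\ell_\alpha(x-Y)=\alpha(x-x_{\min})+\int_{x_{\min}}^{x_{\max}}\mathbb 1\{y<Y\}\big(\mathbb 1\{x\le y\}-\alpha\big)\,dy .\tag{10}$$
If $Y$ lies outside the interval, the left side is at least the right side.

Sum (10) over $x_1,\dots,x_T$ with $\alpha$ and $Y$ fixed. The integrand becomes $\mathbb 1\{y<Y\}(N_T(y)-\alpha T)$. Because $N_T(y)$ is nondecreasing in $y$, the empirical quantile attains the pointwise minimum $-[\alpha T-N_T(y)]^+$. Its average over $\nu$ is $-T\Psi(N_T(y)/T)$. Combining this with (1) proves Lemma 2.

For later use, (1) also shows that the IID regret equals
$$\sum_{t=1}^T\mathbb E\big[a(p_t-p_t^*)^2\big]+\lambda\sum_{t=1}^T\mathbb E\big[\ell_{\alpha_t}(x_t-Y_t)-\ell_{\alpha_t}(x_t-Y^*(\alpha_t))\big].\tag{11}$$
Here $p_t^*=(\pi_t-b/a)/2$, and $Y^*$ is the true quantile function. Every expectation in (11) is nonnegative. ∎

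## Appendix C. Proof of Lemma 3

Fix the shock sequence. By (3), $D_k$ equals $a\lambda z_k/2$ plus a term determined by the past. Hence the variables $z_kD_k-a\lambda\tau_k^2/2$ are martingale differences, with second moments at most $\overline D^2\tau_k^2$. Since $\tau_k$ is nonincreasing, for $t\ge2$ we get
$$\mathbb E(\hat a_{t-1}-a)^2\le\frac{4\overline D^2}{\lambda^2\sum_{k<t}\tau_k^2}\le\frac{8\overline D^2}{\lambda^2\,t\,\tau_t^2}.$$
With $u:=\sqrt t\,\delta_t^2$, we have $t\tau_t^2\delta_t^2=1-u+u^2\ge3/4$. This gives the first claim for $t\ge2$.

The inequality $\sigma^2\le1/4$ gives $1/t\le\frac54\delta_t^2$. In particular $\delta_1^2\ge4/5$, which settles the first claim for $t=1$. Finally,
$$\sum_{t\le T}\delta_t^2\le\int_0^T\frac{dt}{\sqrt t+t\sigma^2}=2B_T\le2\sqrt T .\qquad∎$$

## Appendix D. Proof of Lemma 4

*Part 1.* Each $\chi_k(y)$ is nondecreasing in $y$. The integrand is therefore binary and nonincreasing, so it is the indicator of an initial interval.

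Suppose that $x_k'\le x_k+\epsilon$ for all $k$, with $\epsilon\ge0$. Then $\chi_k'(y+\epsilon)\ge\chi_k(y)$. So the integrand for $x'$ at $y+\epsilon$ is at most the integrand for $x$ at $y$. Integrating gives $\mathcal Y_t(x')\le\mathcal Y_t(x)+\epsilon$.

*Part 2.* The function $\Psi$ is convex, nonincreasing and 1-Lipschitz. Hence $d_T$ is nonincreasing, with values in $[0,1]$. By (5),
$$d_{t-1}(j)=d_t(j)-\Lambda(d_t(j))+\Lambda(d_t(j+1)).$$
Since $0\le q\le1$, the map $(d,d')\mapsto d-\Lambda(d)+\Lambda(d')$ is nondecreasing in both arguments. It sends $(0,0)$ to $0$ and $(1,1)$ to $1$. Both properties of $d_t$ follow by backward induction.

Fix a binary sequence, and write $d=d_t(N_{t-1})$. Then
$$\mathbb E[s_t(\chi_t-\alpha_t)]=d\chi_t-\Lambda(d),\qquad W_t(N_t)=W_t(N_{t-1})-d\chi_t .$$
These two quantities add up to $W_{t-1}(N_{t-1})$. Telescoping gives $\mathbb E\mathcal L=W_0(0)$.

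*Part 3.* Let $\Phi_t(G):=\mathbb E[G+\sqrt t\,U]^+$, with $U$ uniform on $[-1,1]$. This equals $(G+\sqrt t)^2/(4\sqrt t)$ for $|G|<\sqrt t$, and $[G]^+$ otherwise. Thus $\Phi_t\ge[\,\cdot\,]^+$, and
$$0\le\Phi_t''\le\frac1{2\sqrt t},\qquad 0\le\Phi_t-\Phi_{t-1}\le\frac{\sqrt t-\sqrt{t-1}}4\le\frac1{4\sqrt t}.$$
Both $\Phi_t''$ and $\Phi_t-\Phi_{t-1}$ vanish when $|G|>\sqrt t$.

Fix $\alpha$, and put $G_t:=\alpha t-N_t$. Given $\alpha_t=\alpha$, the probability that $s_t=1$ is $\Phi_t'(G_{t-1})$. Since $G_t-G_{t-1}=\alpha-\chi_t\in[-1,1]$, Taylor's theorem gives
$$\Phi_t'(G_{t-1})(\chi_t-\alpha)+\Phi_t(G_t)-\Phi_{t-1}(G_{t-1})\le\frac{\mathbb 1\{|G_{t-1}|\le\sqrt t+1\}}{2\sqrt t}.$$

Sum over $t$ and integrate against $\nu$. The left side is then at least $\mathbb E\mathcal L$. For $t\ge2$, the indicator confines $\alpha$ to an interval of length $2/(\sqrt t-1)\le7/\sqrt t$. That interval has mass at most $7M(t^{-1/2})$. The same mass bound holds for $t=1$, because $M(1)=1$. Hence $\mathbb E\mathcal L\le\frac72S_T^+$. ∎

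## Appendix E. Proof of Lemma 5

Let $J$ be the interval between $\hat a$ and $a$, so that $\phi_t(a)=\phi_t(\hat a)+\int_J\psi_t$. Put
$$u_t(\theta):=-\frac{g_t\psi_t(\theta)}{2K\sqrt n},\qquad\text{so that}\quad|u_t|\le\frac1{2\sqrt n}.$$
Let $\omega_0$ and $\omega_*$ be the initial and final weights of the block. Both are positive.

The number $g_t$ is a subgradient of $Q\mapsto\ell_{\alpha_t}(D_t-Q)$ at $Q_t$. The sum in the lemma is therefore at most $\sum_tg_t(Q_t-\phi_t(a))$. By (8), the weight changes by $\omega u_t$ on day $t$. Together with (7), this gives
$$\sum_tg_t\big(Q_t-\phi_t(a)\big)=2K\sqrt n\int_A\Big(\omega_0-\omega_*+\mathbb 1_J\sum_tu_t\Big)d\theta .$$

We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\sum_tu_t^2\le1/4$. Using $\log\omega_*\le\omega_*-1$, we obtain
$$\sum_tu_t\le\log\omega_*-\log\omega_0+\tfrac14\le\omega_*+\sqrt n\,|\theta-\hat a| .$$
So the integrand is at most $\omega_0+\mathbb 1_J\sqrt n\,|\theta-\hat a|$. Its integral is at most $2/\sqrt n+\sqrt n\,(a-\hat a)^2/2$. Multiplying by $2K\sqrt n$ proves the claim. ∎

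## Appendix F. Proof of Lemma 6

We bound the two decision-dependent terms of (1) separately.

*Buying.* Put $m_t^\circ:=x_t/a\in[-\overline m,\overline m]$. We may assume that $|m|\le\overline m$, since projecting $m$ onto this interval only improves the rule. Averaging over $\xi_t$ gives
$$\mathbb E(\pi_t-2p_t-m_t^\circ)^2=\mathbb E(m_t-m_t^\circ)^2+\lambda^2\delta_t^2 .$$
Also $\hat m_t-m_t^\circ=D_t(1/\hat a_{t-1}-1/a)$, so $\mathbb E(\hat m_t-m_t^\circ)^2\le C\eta_t$.

Let $E_t:=(m_t-m)^2$. Then
$$\begin{aligned}\tfrac12\big[(m_t-m_t^\circ)^2-(m-m_t^\circ)^2\big]&=(m_t-m_t^\circ)(m_t-m)-\tfrac12E_t\\&\le(m_t-\hat m_t)(m_t-m)-\tfrac14E_t+(\hat m_t-m_t^\circ)^2 .\end{aligned}$$
Since projection is nonexpansive, (9) gives
$$(m_t-\hat m_t)(m_t-m)\le\frac t4(E_t-E_{t+1})+\frac{(m_t-\hat m_t)^2}t .$$
Now $\sum_tt(E_t-E_{t+1})\le\sum_tE_t$, and $|m_t-\hat m_t|\le C$. Hence buying contributes at most $C\sum_t(1/t+\delta_t^2+\eta_t)$.

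*Selling.* By (6), $D_t-\phi_t(a)=x_t-Y_t^\circ$. Apply Lemma 5 to each block. The expected total of $\ell_{\alpha_t}(D_t-Q_t)-\ell_{\alpha_t}(x_t-Y_t^\circ)$ is at most
$$K\sum_{n=2^j\le T}(4+n\eta_n).$$
Since $\eta_t$ is nonincreasing, $n\eta_n\le2\sum_{n/2<t\le n}\eta_t$. The display is therefore at most $C\sum_t(1/t+\eta_t)$. ∎

## Appendix G. Proof of Theorem 1

*Upper bound.* Fix the shock sequence, and apply Lemma 6 to the oracle rule. By Lemma 3, the second term in that lemma is at most $CB_T$. By Lemma 2 and part 1 of Lemma 4, the first term equals $\lambda\int\mathbb E\mathcal L\,dy$, with the decisions made by the quantile rule. For the equalizing rule this is $\lambda wV_T$.

*Lower bound for selling.* The natural adversary for (5) makes the shocks partly predictable. The aggregator could then gain on the buying side. We prevent this with a third shock value that holds the conditional mean fixed.

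Let $w_0:=\alpha_0w/2$ and $x^\circ:=x_{\max}-w_0$. Let $N_t$ count the days $k\le t$ with $x_k\le x^\circ$. Put
$$u_t:=q\big(d_t(N_{t-1})\big),\qquad\epsilon_t:=\frac{w_0(1-u_t)}{w-w_0}.$$
Then $0\le\epsilon_t\le\alpha_0\le u_t$. Given the past shocks, draw
$$x_t=\begin{cases}x_{\min}&\text{with probability }\epsilon_t,\\ x^\circ&\text{with probability }u_t-\epsilon_t,\\ x_{\max}&\text{with probability }1-u_t.\end{cases}$$
This sequence is independent of the prices and of the policy, and its conditional mean is always $x^\circ$. We bound the parts of (2) in turn.

First, $\mathbb E(\pi_t-2p_t-x_t/a)^2\ge\mathbb E(x^\circ/a-x_t/a)^2$. Since $\bar x$ minimizes the sum of squares, the first term of (2) is nonnegative.

Next, take $y\in[x_{\min},x^\circ)$. The conditional mean of $\chi_t(y)$ is $\epsilon_t\le\alpha_t$. Hence $\mathbb E[s_t(\chi_t-\alpha_t)]\ge\mathbb E[\chi_t-\alpha_t]$. Also $T\Psi(j/T)\ge T\bar\alpha-j$ for every $j$. It follows that $\mathbb E\mathcal L\ge0$ at these levels.

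Finally, take $y\in[x^\circ,x_{\max})$, and write $d=d_t(N_{t-1})$. Since $q$ is nonincreasing and $u_t=q(d)$,
$$\Psi(u_t)=\int_0^1[q(v)-u_t]^+dv=\Lambda(d)-u_td .$$
Conditional on the past, every decision has $\mathbb E[s_t(\chi_t-\alpha_t)]\ge-\Psi(u_t)$. Moreover, $\mathbb EW_t(N_t)=W_t(N_{t-1})-u_td$. The sum of these two expectations is at least $W_{t-1}(N_{t-1})$. Telescoping gives $\mathbb E\mathcal L\ge V_T$.

Thus $\Delta_\nu(T)\ge\lambda w_0V_T$.

*Lower bound for buying.* We show that $\Delta_\nu^{\rm iid}(T)\ge cB_T$.

Let $a_0$ be the midpoint of $A$. Let $b_0>0$ be the midpoint of $[\max\{x_{\min},0\},x_{\max}]$, and let $\zeta$ be a quarter of the length of that interval. Put
$$p_0:=\tfrac12(\mathbb E\pi_t-b_0/a_0),\qquad b(a):=b_0-(a-a_0)p_0 .$$
Let $Z_0,Z_1,\dots$ be IID with density $\varphi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $10$. Take
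$$a=a_0+hZ_0,\qquad x_t=b(a)+\zeta Z_t,\qquad h:=h_0T^{-1/4}.$$
The constant $h_0$ is chosen small enough that $a\in A$ and $h_0|p_0|\le\zeta$. The shocks then stay in range.

The optimal markdown is $m(a)=b(a)/a=(b_0+a_0p_0)/a-p_0$. Since $b_0+a_0p_0\ge b_0/2$, we have $c\le-m'(a)\le C$.

Let $R:=\sum_{t\le T}\mathbb E(p_t-p_t^*)^2$, which we may assume is finite. By (11), the IID regret is at least $\underline aR$. The identity
$$p_k-p_0=(p_k-p_k^*)+\tfrac12(\pi_k-\mathbb E\pi_k)-\tfrac12\big(m(a)-m(a_0)\big)$$
gives
$$\sum_{k<t}\mathbb E(p_k-p_0)^2\le C\big(R+(t-1)\sigma^2+\sqrt T\big).$$

Condition on the DA prices and the policy's randomization. The joint density of $(a,D_1,\dots,D_{t-1})$ is continuously differentiable in $a$, and it vanishes at the ends of the range of $a$. Its score with respect to $a$ is
$$\mathcal S=\frac1h\frac{\varphi'}{\varphi}(Z_0)-\frac1\zeta\sum_{k<t}(p_k-p_0)\frac{\varphi'}{\varphi}(Z_k).$$
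The summands are orthogonal. Removing the conditioning, we get $\mathbb E\mathcal S^2\le C(R+\sqrt T+(t-1)\sigma^2)$.

Integration by parts in $a$ gives $\mathbb E[(\pi_t-2p_t-m(a))\mathcal S]=\mathbb E\,m'(a)$. The Cauchy–Schwarz inequality then yields the van Trees bound [19]:
$$4\,\mathbb E(p_t-p_t^*)^2\ge\frac{(\mathbb E\,m'(a))^2}{\mathbb E\mathcal S^2}\ge\frac c{R+\sqrt T+(t-1)\sigma^2}.$$
If $R\ge\sqrt T$, then $R\ge B_T$. Otherwise, summing over $t$ gives
$$R\ge c\int_0^T\frac{dt}{\sqrt T+t\sigma^2}=cB_T .$$
Averaging the two lower bounds completes the proof. ∎

## Appendix H. Proof of Theorem 2 and Corollary 1

The upper bound follows as in Appendix G, using part 3 of Lemma 4. That appendix also shows that $\Delta_\nu^{\rm iid}(T)\ge cB_T$.

*The lower bound $cS_T^-$.* Fix $n\le T$. Choose an interval $I\subset[\alpha_0,1-\alpha_0]$ of length at most $n^{-1/2}$ with $\nu(I)\ge M(n^{-1/2})/2$. Put
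$$h_t:=\frac{\alpha_0}{8\sqrt{\max\{t,n\}}} .$$
Let $J$ be the $h_n$-neighborhood of $I$. Then $|J|\le2n^{-1/2}$ and $J\subset[\alpha_0/2,1-\alpha_0/2]$.

Draw $u$ uniformly from $J$. Given $u$, let the shocks be IID, equal to $x_{\min}$ with probability $u$ and to $x_{\max}$ otherwise. Reveal $a$ to the aggregator. We may assume that $s_t:=(Y_t-x_{\min})/w$ lies in $[0,1]$. By (10), the selling term of (11) on day $t$ is
$$\lambda w\,\mathbb E\big[s_t(u-\alpha_t)+[\alpha_t-u]^+\big].$$
The expression in brackets is nonnegative.

Condition on $\alpha_t=\alpha\in I$, and compare $u=\alpha+\epsilon$ with $u=\alpha-\epsilon$ for $0\le\epsilon\le h_t$. The Kullback–Leibler divergence between the two laws of the past is at most $16t\epsilon^2/\alpha_0\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence
$$\mathbb E_{\alpha+\epsilon}[s_t]+\mathbb E_{\alpha-\epsilon}[1-s_t]\ge3/4 .$$
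Averaging over $u$ and $\alpha_t$, the regret on day $t$ is at least
$$\frac{\lambda w\,\nu(I)}{|J|}\int_0^{h_t}\frac{3\epsilon}4\,d\epsilon\ge\frac{c\sqrt n\,M(n^{-1/2})}{\max\{t,n\}} .$$
Finally, $\sum_{t\le T}1/\max\{t,n\}\ge(1-\log2)\log(eT/n)$. Maximizing over $n$ gives $\Delta_\nu^{\rm iid}(T)\ge cS_T^-$.

*Comparing the two bounds.* By definition, $\sqrt t\,M(t^{-1/2})\le S_T^-/\log(eT/t)$. The function $t\log(eT/t)$ is increasing on $[1,T]$. Therefore
$$\frac{S_T^+}{S_T^-}\le1+\int_1^T\frac{dt}{t\log(eT/t)}=1+\log\log(eT).$$

*The corollary.* Lemma 3 gives $B_T\ge c\log(eT)$. If $\sigma>0$, then $B_T=O(\log T)$.

If $\nu$ has a bounded density, then $\sigma>0$ and $M(h)=O(h)$. So $S_T^+=O(\log T)$.

Conversely, suppose that the ratio of the regret to $\log T$ has a finite lower limit. Fix $n$ in the definition of $S_T^-$, and let $T\to\infty$. This gives $M(n^{-1/2})\le\kappa n^{-1/2}$, with $\kappa$ independent of $n$. Cover an interval $I$ by $\lceil|I|\sqrt n\rceil$ intervals of length $n^{-1/2}$, and let $n\to\infty$. We obtain $\nu(I)\le\kappa|I|$, so $\nu$ has a bounded density. This proves part 1.

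Both $B_T$ and $S_T^+$ are always at most $2\sqrt T$. Also $S_T^-\ge\sqrt T\,M(T^{-1/2})$, which is at least $\sqrt T$ times the mass of any atom. If there is no atom, then $\sigma>0$ and $M(h)\to0$, so $B_T+S_T^+=o(\sqrt T)$. This proves part 2.

In part 3, $\sigma>0$, and both $S_T^+$ and $\sqrt T\,M(T^{-1/2})$ have order $T^{(1-\beta)/2}$. ∎

## Appendix I. Proof of Proposition 1

In this appendix, constants may depend on the instance and the tuning, and $\hat a_t$ is the truncated least squares slope.

*The cost of a slope error.* The optimal margin is $y_0:=b-\varepsilon_0$ for every $\alpha\in[1/8,3/8]$. The expected loss $\mathbb E\,\ell_\alpha(x_t-Y)$ has slope at most $-1/8$ to the left of $y_0$, and at least $1/8$ to the right. So the margin $Y$ has excess loss at least $|Y-y_0|/8$.

On a day without perturbation, the margin as a function of the fractile is
$$Y_t(\alpha)=\tfrac\lambda2(\hat a_{t-1}-a)\,\alpha+\hat F^{-1}(\alpha)+\text{const}.$$
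The function $\hat F^{-1}$ is nondecreasing. Hence, if $\hat a_{t-1}>a$,
$$Y_t(\alpha+1/8)-Y_t(\alpha)\ge\lambda(\hat a_{t-1}-a)/16 .$$
Pair each $\alpha\in[1/8,1/4]$ with $\alpha+1/8$. For large $t$, the perturbation probability is at most $1/2$. The regret on such a day is therefore at least $c\,\mathbb E[\hat a_{t-1}-a]^+$.

*The size of the slope error.* If $R:=\sum_{t\le T}\mathbb E(p_t-p_t^*)^2\ge\sqrt T$, the claim follows from (11). Suppose instead that $R<\sqrt T$, and take $T/2\le t\le T$.

Let $\bar p_t$ be the average posted price, and let $\bar p^*:=\mathbb Ep_k^*$. Before truncation, the slope error is $A_t/J_t$, where $J_t:=\sum_{k\le t}(p_k-\bar p_t)^2>0$ and
$$A_t=\sum_{k\le t}(p_k^*-\bar p^*)\varepsilon_k+\sum_{k\le t}(p_k-p_k^*)\varepsilon_k-(\bar p_t-\bar p^*)\sum_{k\le t}\varepsilon_k .$$
The second sum is a martingale with second moment at most $\varepsilon_0^2R$. Also $\mathbb E(\bar p_t-\bar p^*)^2\le C(R+1)/t$. By the Cauchy–Schwarz inequality, the last two terms are $O(T^{1/4})$ in $L^1$.

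The first sum has IID, centered, nondegenerate summands. By the central limit theorem, it exceeds $c\sqrt t$ with probability at least $2/5$, for a small $c$ and all large $t$. Moreover, $\mathbb EJ_t\le Ct$.

Markov's inequality now gives $\mathbb P\{A_t/J_t\ge c/\sqrt t\}\ge1/4$ for large $T$. Truncation preserves this event, because $a<\overline a$. Thus $\mathbb E[\hat a_t-a]^+\ge c/\sqrt t$. Summing over $T/2\le t<T$ proves the claim. ∎

## Appendix J. Proof of Theorem 3 and Proposition 2

*Theorem 3.* Take $\delta_t=0$. Let $\bar\alpha_t$ and $\sigma_t^2$ be the mean and variance of $\nu_t$. The density bound implies that $\kappa\ge1$ and $\sigma_t^2\ge1/(12\kappa^2)$.

Let $\hat a_t$ be the projection onto $A$ of the average, over $k\le t$, of
$$\frac{2(\alpha_k-\bar\alpha_k)D_k}{\lambda\sigma_k^2}.$$
Each term has conditional mean $a$ and second moment at most $C\kappa^2$. So Lemma 6 applies with $\eta_t=C\kappa^2/t$. It remains to find a quantile rule whose selling regret is $O(\kappa\log(eT))$.

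For a binary sequence $\chi$ and a threshold $h\in[0,1]$, put
$$L_t(h):=\int_h^1(\chi_t-\alpha)\,\nu_t(d\alpha).$$
Give the thresholds $h\in\{0,1/T,\dots,1\}$ probabilities
$$P_t(h)\propto\exp\Big(-\kappa^{-1}\sum_{k<t}L_k(h)\Big).$$
Define
$$d_t:=\sum_hP_t(h)\,\nu_t((h,1]),\qquad s_t:=\mathbb 1\{\nu_t((\alpha_t,1])<d_t\}.$$

Changing $\chi_k$ from $0$ to $1$ multiplies $P_t(h)$ by a nondecreasing function of $h$. Since $\nu_t((h,1])$ is nonincreasing in $h$, Chebyshev's association inequality shows that $d_t$ cannot increase. Hence this is a quantile rule.

Let $q_t$ be the nonincreasing quantile function of $\nu_t$, and put $f_t(d):=d\chi_t-\int_0^dq_t(v)\,dv$. Then
$$\mathbb E[s_t(\chi_t-\alpha_t)\mid\mathcal F_{t-1}]=f_t(d_t),\qquad L_t(h)=f_t\big(\nu_t((h,1])\big).$$
We have $|f_t'|\le1$. The density bound gives $f_t'(d')-f_t'(d)\ge(d'-d)/\kappa$ for $0<d<d'<1$. It follows that $\exp(-f_t/\kappa)$ is concave. By Jensen's inequality,
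$$\sum_hP_t(h)\,e^{-L_t(h)/\kappa}\le e^{-f_t(d_t)/\kappa}.$$
Multiply these inequalities over $t$. Since each $L_t$ is $\kappa$-Lipschitz, we obtain, for every $h\in[0,1]$,
$$\sum_tf_t(d_t)\le\sum_tL_t(h)+\kappa\log(T+1)+\kappa .$$

For nondecreasing $Y$, the set $\{\alpha:y<Y(\alpha)\}$ is an interval $(h,1]$, up to an endpoint. Apply the last inequality at each level $y$, and integrate using (10). The first term in Lemma 6 is then at most $\lambda w\kappa(1+\log(T+1))$. This proves Theorem 3.

*Proposition 2.* Use (3) and (4) with $\delta_t^2=\tau_t^2=t^{-1/2}$ and $z_t=\delta_t\xi_t$. The proof of Lemma 3 applies with $\sigma=0$, and gives $\eta_t=C/\sqrt t$.

Use the perturbed rule. Fix a level $y$, and let $u:=\mathbb P\{x_t\le y\}$. For $t\ge2$, the rule sets $s_t=1$ exactly when
$$\hat u_t:=\frac{N_{t-1}-\sqrt t\,U_t}{t-1}<\alpha_t .$$
The oracle does so exactly when $u<\alpha_t$. If the two decisions differ, then $\alpha_t$ lies between $u$ and $\hat u_t$, and the excess loss is $|u-\alpha_t|\le|u-\hat u_t|$.

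Since $\mathbb E|u-\hat u_t|\le C/\sqrt t$, equation (10) and Lemma 6 bound the IID regret by $C\sqrt T$. ∎
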